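\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pl}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Dw}{\mathsf{D}}
\newcommand{\norme}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}

\begin{document}

\title{Null-controllability of the linearized Boussinesq system\\ in a three dimensional room by heating near an edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Boussinesq system with no-slip walls in a three dimensional Lipschitz polyhedron in which a horizontal face meets a vertical face at a right angle. The only control is the wall temperature in an arbitrarily small neighbourhood of one point of this edge. We prove that the system linearized around a fluid at rest, isothermal or linearly stratified, is null-controllable in any time, for every viscosity and every diffusion coefficient. We deduce the local null-controllability of the nonlinear system, with a cost proportional to the initial data. The adjoint temperature solves an equation of order six. When the observation vanishes, it satisfies seven boundary conditions on the two faces adjacent to the edge. Successive reflections across these faces turn this overdetermination into a quantitative unique continuation property, which the parabolic dissipation converts into an observability inequality.
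\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Let $\Omega\subset\R^3$ be a \emph{room}. By this we mean a bounded connected open set whose boundary is connected, is locally a Lipschitz graph, and consists of finitely many planar polygons, the faces. It need not be convex. We assume that, somewhere, a horizontal face meets a vertical face at a right angle. Precisely, after a translation and a rotation about the vertical axis, we have for some $r_0>0$ and one choice of the sign
\begin{equation}
\label{eq:geometry}
\Omega\cap B(0,2r_0)=\{x_1>0,\ \pm x_3>0\}\cap B(0,2r_0),\qquad\text{and we set}\quad \Gamma:=\partial\Omega\cap B(0,r_0).
\end{equation}
The radius $r_0$ can be taken as small as we wish.

For every $\beta\in\R$, a fluid at rest with temperature $\beta x_3$ is an equilibrium. It is isothermal for $\beta=0$, and for $\beta<0$ it is the conduction state of the Rayleigh--B\'enard problem. In the Boussinesq approximation, the velocity $u$ and the deviations $p$, $\theta$ of the pressure and the temperature from this equilibrium satisfy
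\begin{equation}
\label{eq:boussinesq}
\left\{
\begin{array}{ll}
\partial_t u+(u\cdot\nabla)u-\nu\Delta u+\nabla p=\theta e_3,\quad \dive u=0&\text{in }(0,T)\times\Omega,\\
\partial_t\theta+\dive(\theta u)-\alpha\Delta\theta+\beta u_3=0&\text{in }(0,T)\times\Omega,\\
u=0,\quad \theta=h1_\Gamma&\text{on }(0,T)\times\partial\Omega,\\
(u,\theta)(0,\cdot)=(u_0,\theta_0)&\text{in }\Omega.
\end{array}
\right.
\end{equation}
Here $e_3=(0,0,1)^T$, $\nu>0$ is the viscosity and $\alpha>0$ is the diffusion coefficient. The \emph{state} is $(u,\theta)$ and the scalar function $h$ is the \emph{boundary control}. Dropping the quadratic terms, we obtain
\begin{equation}
\label{eq:linear}
\left\{
\begin{array}{ll}
\partial_t u-\nu\Delta u+\nabla p=\theta e_3,\quad \dive u=0&\text{in }(0,T)\times\Omega,\\
\partial_t\theta-\alpha\Delta\theta+\beta u_3=0&\text{in }(0,T)\times\Omega,\\
u=0,\quad \theta=h1_\Gamma&\text{on }(0,T)\times\partial\Omega,\\
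(u,\theta)(0,\cdot)=(u_0,\theta_0)&\text{in }\Omega.
\end{array}
\right.
\end{equation}

Le Balc'h \cite{LB19} studied the analogue of \eqref{eq:linear}, with $\beta=0$, in a two dimensional periodic channel heated through its whole upper boundary. He proved that the nonzero Fourier modes are approximately controllable when $\alpha<\nu$ and $\alpha$ avoids a countable set. He expected that exceptional values of $\alpha$ do occur, proposed null-controllability and nonlinear stabilization as further goals, and mentioned the regulation of a room as an application. The purpose of the present article is to show that, under \eqref{eq:geometry}, system \eqref{eq:linear} is null-controllable in any time, with no exceptional coefficient and no uncontrolled mode. See Theorem \ref{th:linear} below.

The mechanism is the following. As in \cite{LB19}, the adjoint temperature solves a scalar equation of order six. If the observation vanishes, it satisfies three boundary conditions on the vertical face, and incompressibility adds a fourth one on the horizontal face. On one flat face alone, this is less than the six Cauchy data. But at small distance from the edge, the equation is a perturbation of $\Delta^3\xi=0$ in a quarter plane, where $\alpha$, $\nu$ and $\beta$ no longer appear. There, the seven conditions together force the solution to vanish.

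\section{Main results}

\subsection{Functional framework}
\label{sec:framework}

Let $\mathbf V=\{u\in H^1_0(\Omega)^3\ ;\ \dive u=0\}$, let $\mathbf H$ be its closure in $L^2(\Omega)^3$, and let $\Pl$ be the orthogonal projection onto $\mathbf H$. On $\X=\mathbf H\times L^2(\Omega)$, let $A_0$ be the negative self-adjoint operator associated with the form $-\nu\norme{\nabla u}_{L^2}^2-\alpha\norme{\nabla\theta}_{L^2}^2$ on $\mathbf V\times H^1_0(\Omega)$. The Boussinesq operator is
\[
A=A_0+A_1,\qquad A_1(u,\theta)=(\Pl(\theta e_3),-\beta u_3),\qquad D(A)=D(A^*)=D(A_0).
\]
Since $A_1$ is bounded, $A$ and $A^*$ generate semigroups which are holomorphic in $\{\operatorname{Re}t>0\}$.

The harmonic extension $\mathbb D$ is bounded from $L^2(\partial\Omega)$ to $H^{1/2}(\Omega)\subset L^3(\Omega)$, see \cite{JK95}. The Dirichlet Laplacian $\Delta_D$ has maximal regularity on $L^3(\Omega)$, see \cite{Lam87}. So, for $h\in L^2((0,T)\times\Gamma)$, the solution of the heat equation with boundary value $h1_\Gamma$ and zero initial value,
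\[
\theta_h(t)=-\alpha\Delta_D\int_0^te^{\alpha(t-t')\Delta_D}\mathbb D(h(t')1_\Gamma)\,dt',
\]
belongs to $L^2(0,T;L^3(\Omega))\cap C([0,T];H^{-1}(\Omega))$. The solution of \eqref{eq:linear} is $y=(u,\theta)=(0,\theta_h)+\tilde y$, where $\tilde y'=A\tilde y+(\Pl(\theta_he_3),0)$ and $\tilde y(0)=y_0=(u_0,\theta_0)\in\X$.

If $(\psi,\xi)\in D(A^*)$, two odd reflections show that $\xi$ is $H^2$ near $\overline\Gamma$. Hence $(\psi,\xi)\mapsto\partial_n\xi$ is bounded from $D(A^*)$ to $L^2(\Gamma)$. For $\varphi_0\in D(A^*)$ and $\varphi(t)=(\psi,\xi)(t)=e^{tA^*}\varphi_0$, we have the duality relation
\begin{equation}
\label{eq:duality}
\langle y(T),\varphi_0\rangle=\langle y_0,\varphi(T)\rangle-\alpha\int_0^T\!\!\int_\Gamma h(t)\,\partial_n\xi(T-t).
\end{equation}
Solutions of the nonlinear system \eqref{eq:boussinesq} are sought in
\[
\mathcal E_T=\big(C([0,T];\mathbf V)\cap L^2(0,T;W^{1,3}(\Omega)^3)\big)\times\big(C([0,T];H^{-1}(\Omega))\cap L^2(0,T;L^3(\Omega))\big),
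\]
the quadratic terms being treated as source terms in the equation for $\tilde y$.

\subsection{Null-controllability of the linearized system}

\begin{theo}
\label{th:linear}
Let $\Omega$ be a room and $\Gamma$ be as in \eqref{eq:geometry}. Let $\nu,\alpha>0$, $\beta\in\R$ and $\varepsilon>0$. There exists $C>0$ such that, for every $T\in(0,1]$ and every $(u_0,\theta_0)\in\X$, there is a control $h\in L^2((0,T)\times\Gamma)$ for which the solution of \eqref{eq:linear} satisfies
\[
(u,\theta)(T,\cdot)=0,\qquad \norme{h}_{L^2((0,T)\times\Gamma)}\le e^{C/T^{3+\varepsilon}}\norme{(u_0,\theta_0)}_{\X}.
\]
Moreover, \eqref{eq:linear} is approximately controllable in $\X$ in any time $T>0$.
\end{theo}

\begin{rmk}
We comment on the assumptions.
\begin{itemize}
\item Some geometric condition is necessary, even if the whole boundary is heated. In a solid of revolution about a vertical axis, there are Stokes eigenfunctions $\psi=f(x_1^2+x_2^2,x_3)(-x_2,x_1,0)$. Then $(\psi,0)$ is an unobservable eigenfunction of $A^*$. For the circular cylinder, this is the obstruction of Lions and Zuazua \cite{LZ96}.
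\item Without a corner, exceptional diffusion coefficients can occur. Take the two dimensional system with $\beta=0$ in the unit disc, with polar coordinates $(r,\omega)$. Let $k\ne k'$ be positive zeros of the Bessel function $J_1$, and let $\alpha=\nu k^2/k'^2$. Then
\[
\psi=J_1(kr)(-\sin\omega,\cos\omega),\qquad \xi=\frac{J_1(kr)-cJ_1(k'r)}{(\alpha-\nu)k^2}\cos\omega
\]
is an adjoint eigenfunction, and $\partial_n\xi=0$ on the whole circle for a suitable $c$. These values of $\alpha$ are dense in $(0,+\infty)$.
\item The proof also applies to a polygon with a corner as in \eqref{eq:geometry}. One deletes the variable $x_2$ and the steps that concern it. It does not apply to the periodic channel of \cite{LB19}, which has no corner.
\end{itemize}
\end{rmk}

\subsection{Local null-controllability of the nonlinear system}

\begin{theo}
\label{th:nonlinear}
Let $\Omega$, $\Gamma$, $\nu$, $\alpha$, $\beta$ be as in Theorem \ref{th:linear}. There exists $C>0$ with the following property. If $T\in(0,1]$ and $(u_0,\theta_0)\in\mathbf V\times L^2(\Omega)$ has norm at most $e^{-C/T^4}$, there are a control $h$ and a solution $(u,\theta)\in\mathcal E_T$ of \eqref{eq:boussinesq} such that
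\[
(u,\theta)(T,\cdot)=0,\qquad \norme h_{L^2((0,T)\times\Gamma)}\le e^{C/T^4}\norme{(u_0,\theta_0)}_{\mathbf V\times L^2(\Omega)}.
\]
\end{theo}

In physical terms, a small device which heats and cools at the foot of a wall can cancel, in finite time, every small disturbance of the velocity and the temperature in the room. This is true for all Prandtl and Rayleigh numbers, in particular when the equilibrium is unstable.

\section{Proof of the null-controllability}

The systems are invariant under $(x_3,u_3,\theta)\mapsto(-x_3,-u_3,-\theta)$. Rescaling $x$, $t$, $u$ and $\theta$ only changes the coefficients. We may therefore assume that $\nu=1$, $r_0=4$, and that the sign in \eqref{eq:geometry} is $+$. We call $\Gamma\cap\{x_3=0\}$ the \emph{floor} and $\Gamma\cap\{x_1=0\}$ the \emph{wall}. We denote by $\Sigma$ the set of points near which $\partial\Omega$ is not flat, that is, the union of the closed edges, and by $\mathcal V$ the finite set of vertices. The constants $C,c>0$ may change from line to line and may depend on $\Omega$, $\alpha$, $\beta$.

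\subsection{Analyticity for the augmented adjoint system}

As in the method of Lebeau and Robbiano \cite{LR95}, we replace time by a variable $z$ and study $\partial_z^2\Phi+A^*\Phi=0$. For $\Phi=(\Psi,\Xi)$, this reads
\begin{equation}
\label{eq:aug}
\left\{
\begin{array}{ll}
(\partial_z^2+\Delta)\Psi=\nabla Q+\beta\,\Xi e_3,\quad \dive\Psi=0&\text{in }\Omega,\\
(\partial_z^2+\alpha\Delta)\Xi=-\Psi_3&\text{in }\Omega,\\
\Psi=0,\quad\Xi=0&\text{on }\partial\Omega.
\end{array}
\right.
\end{equation}
By a solution we always mean a holomorphic function of $z$, in some disc, with values in $H^1$. We also use local solutions, for which \eqref{eq:aug} is only required inside a ball of $\R^3$. We have $\Delta Q=-\beta\partial_3\Xi$. Eliminating $Q$ and $\Psi_3$, we get
\begin{equation}
\label{eq:six}
\Delta(\partial_z^2+\Delta)(\partial_z^2+\alpha\Delta)\Xi+\beta(\partial_1^2+\partial_2^2)\Xi=0 .
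\end{equation}
Near the heated edge we use logarithmic polar coordinates:
\begin{equation}
\label{eq:defv}
v(z,x_2,s,\omega):=\Xi(z,e^{-s}\cos\omega,x_2,e^{-s}\sin\omega)\quad\text{on }\mathcal Q:=[-1,1]^2\times[0,+\infty)\times[0,\pi/2].
\end{equation}
The floor is $\{\omega=0\}$ and the wall is $\{\omega=\pi/2\}$.

\begin{prop}
\label{prop:analytic}
Let $\Phi$ be a solution of \eqref{eq:aug} with $\norme{\Phi(z)}_{L^2(\Omega)}\le1$ for $|z|<4$.
\begin{enumerate}
\item[(i)] For each compact set $\mathcal K\subset\overline\Omega\setminus\Sigma$, we have $|\partial_{z,x}^\gamma\Phi|\le C_{\mathcal K}^{|\gamma|+1}|\gamma|!$ on $[-1,1]\times\mathcal K$, for all multi-indices $\gamma$.
\item[(ii)] We have $|\partial^\gamma v|\le e^{2s}C^{|\gamma|+1}|\gamma|!$ on $\mathcal Q$, for all multi-indices $\gamma$.
\item[(iii)] Assume that $\Omega$ coincides in $B(x_0,\rho_0)$, $\rho_0\le1$, with a cone of apex $x_0$. Let $Z=(x-x_0)\cdot\nabla$. For $L\ge1$, $n\ge0$ and $|z|\le2$,
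\[
\norme{Z^n\Phi(z)}_{L^2(\Omega\cap B(x_0,\rho_0e^{-L}))}\le C^n(1+n/L)^n .
\]
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: Caccioppoli inequality.} Let $(\Psi,\Xi)\in H^1(\Omega\cap B_\rho)$ vanish on $\partial\Omega\cap B_\rho$, where $B_\rho$ is a ball of radius $\rho\le1$. Assume that $\dive\Psi=0$ and $(-\Delta\Psi+\nabla Q,-\alpha\Delta\Xi)=F$. Then, for $0<\delta<\rho$ and concentric balls,
\begin{equation}
\label{eq:cacc}
\norme{\nabla(\Psi,\Xi)}_{L^2(\Omega\cap B_{\rho-\delta})}\le C\big(\delta^{-1}\norme{(\Psi,\Xi)}_{L^2(\Omega\cap B_\rho)}+\delta\norme F_{L^2(\Omega\cap B_\rho)}\big).
\end{equation}
We recall the classical argument for $\Psi$, see \cite{GM82}. Cover $\Omega\cap B_{\rho-\delta}$, with bounded overlap, by sets $U_r$ with $r=c\delta$. Each of them is an interior ball of radius $r$ or, in suitable coordinates, a boundary cylinder $\{|y'|<r,\ g(y')<y_3<g(y')+r\}$. For $r\le a<b\le2r$, Ne\v cas' inequality bounds $Q$ minus its mean in $L^2(U_b)$ by $C(\norme{\nabla\Psi}_{L^2(U_b)}+r\norme F_{L^2(U_b)})$. Testing the equation against $\Psi$ times a cut-off, we get
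\[
\norme{\nabla\Psi}^2_{L^2(U_a)}\le\tfrac12\norme{\nabla\Psi}^2_{L^2(U_b)}+C(b-a)^{-2}\norme\Psi^2_{L^2(U_{2r})}+Cr^2\norme F^2_{L^2(U_{2r})}.
\]
The usual iteration in $(a,b)$ removes the first term on the right, and summation gives \eqref{eq:cacc}.

For a solution of \eqref{eq:aug}, we have $F=(\partial_z^2+M)\Phi$, where $M$ is a constant matrix.

\emph{Step 2: tangential derivatives.} Fix a centre $(z_0,x_0)$. Let $\norme\cdot_\rho$ be the supremum over $|z-z_0|<\rho$ of the norm in $L^2(\Omega\cap B(x_0,\rho))$. By \eqref{eq:cacc} and Cauchy's inequalities in $z$, local solutions satisfy $\norme{\nabla\Phi}_{\rho-\delta}\le C\delta^{-1}\norme\Phi_\rho$. Let $e$ be a unit vector parallel to all the faces that meet $B(x_0,\rho)$. Applying this estimate to difference quotients, we see that $\partial_e\Phi$ is again a local solution. Applying it $n$ times with $\delta=\rho/(2n)$, we get, for any product $\partial'$ of $n-1$ such derivatives,
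\begin{equation}
\label{eq:tangential}
\norme{\nabla\partial'\Phi}_{\rho/2}\le(Cn/\rho)^n\norme\Phi_\rho .
\end{equation}

\emph{Step 3: normal derivatives.} Suppose that $\Omega\cap B(x_0,\rho)$ is a half-ball, and rescale $(z,x)$ so that $\rho=1$. Set $U=(\Phi,\partial_z\Phi,\nabla\Phi,Q)$, where $Q$ has zero mean on the half-ball of radius $1/2$. By \eqref{eq:tangential} and the inequalities of Cauchy and Ne\v cas, the derivatives of $U$ of order $n$ in $z$ and the tangential variables are bounded in $\norme\cdot_{1/4}$ by $C^{n+1}n!\,\norme\Phi_1$.

The normal derivative of $U$ is a combination, with constant coefficients, of $U$ and its first derivatives in these variables. Indeed, the equations give the second normal derivatives of $\Xi$ and of the tangential components of $\Psi$. The condition $\dive\Psi=0$ gives that of the normal component of $\Psi$. The normal component of the first equation then gives the normal derivative of $Q$. Hence the bound $C^{n+1}n!\,\norme\Phi_1$ holds for all derivatives of order $n$.

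Let now $x\in\overline\Omega\setminus\Sigma$ and $d=\frac12\min(1,\dist(x,\Sigma))$. For $c$ small, depending only on $\Omega$, either $B(x,cd)\subset\Omega$, or $x$ lies within $cd$ of a point $x_0\in\partial\Omega$ such that $\Omega\cap B(x_0,8cd)$ is a half-ball. In both cases, Sobolev's embedding gives, for every local solution,
\begin{equation}
\label{eq:pointwise}
|\partial_x^\gamma\Phi(z,x)|\le C^{|\gamma|+1}d^{-3/2-|\gamma|}|\gamma|!\sup_{|z'-z|<d}\norme{\Phi(z')}_{L^2(\Omega\cap B(x,d))}.
\end{equation}
Together with Cauchy's inequalities in $z$, this proves (i).

At the points $x$ occurring in \eqref{eq:defv}, we have $d=e^{-s}/2$, and $e_2$ is parallel to the faces that meet $B(x,1)$. We apply \eqref{eq:tangential} with $\rho=1$, and then \eqref{eq:pointwise} to $\partial_z^i\partial_2^j\Phi$. Only the derivatives in $(x_1,x_3)$ cost a factor $e^s$, and this factor is cancelled by the change of variables. This proves (ii).

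\emph{Step 4: dilations.} Contractions towards $x_0$ preserve the cone and the constraint $\dive\Psi=0$. By difference quotients, \eqref{eq:cacc} applies to $Z^k\Phi$, with pressure $(Z+1)^kQ$ and right-hand side $(Z+2)^k(\partial_z^2+M)\Phi$. Fix $n\ge1$ and set
\[
\eta=\frac{L}{4(n+L)},\qquad R_k=\rho_0e^{-L/2}(1-\eta)^k,\qquad N_k=\sup_{|z|\le3-k/n}\norme{Z^k\Phi(z)}_{L^2(\Omega\cap B(x_0,R_k))}.
\]
Note that $R_n\ge\rho_0e^{-L}$. Let $B=C_0/\eta$ with $C_0\ge1$. We have $N_0\le1$. Assume that $N_j\le B^j$ for $j\le k$, where $k<n$. We use \eqref{eq:cacc} with $\delta=\eta R_k$, and bound $\partial_z^2$ by $Cn^2$. This gives
\[
N_{k+1}\le C\big(\eta^{-1}B^k+\eta R_k^2n^2(B+2)^k\big)\le C\eta^{-1}B^k\big(1+\eta^2n^2e^{-L}e^{2n/B}\big).
\]
Since $\eta n\le L/4$ and $2n/B\le L/2$, the last bracket is bounded by an absolute constant. So $N_{k+1}\le B^{k+1}$ if $C_0$ is large enough. For $k=n$, we obtain (iii).
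\end{proof}

\subsection{An overdetermined problem of order six in a corner}

This part contains the key estimate. In the variables $(s,\omega)$, with $r=e^{-s}$, we introduce the commuting operators and the polynomial
\[
G=r\partial_r-2=-\partial_s-2,\qquad \Dw=-i\partial_\omega,\qquad \ell(X)=\prod_{a\in\{-2,0,2\}}\big(X^2-(G+a)^2\big).
\]
Since $r^2(\partial_1^2+\partial_3^2)=(r\partial_r)^2+\partial_\omega^2$, we have
\begin{equation}
\label{eq:polar}
r^6(\partial_1^2+\partial_3^2)^3=-\ell(\Dw).
\end{equation}

\begin{prop}
\label{prop:corner}
There exist absolute constants $m\ge6$, $C>0$ and $\kappa\in(0,1)$ with the following property. Let $\tau\in\R$ and $\delta\in(0,1]$. Let $v$ be a smooth function on $\mathcal R=[-1,1]\times[0,\pi/2]$ such that
\begin{align*}
&e^{\tau s}|\partial^\gamma v|\le1\ \text{ for }|\gamma|\le m,\qquad e^{\tau s}|\ell(\Dw)v|\le\delta&&\text{in }\mathcal R,\\
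&e^{\tau s}|\partial_\omega^jv|\le\delta\ \text{ for }0\le j\le3&&\text{on the floor }\{\omega=0\},\\
&e^{\tau s}|\partial_\omega^jv|\le\delta\ \text{ for }0\le j\le2&&\text{on the wall }\{\omega=\pi/2\}.
\end{align*}
Then $|v(0,\omega)|\le C(1+|\tau|)^C\delta^\kappa$ for all $\omega\in[0,\pi/2]$.
\end{prop}

It is essential below that $\kappa$ does not depend on $\tau$, and that the constant is only polynomial in $\tau$.

\begin{proof}
Let $E$ be the rectangle, the floor or the wall. We write $f\approx0$ on $E$ if
\[
e^{\tau s}|f|\le C(1+|\tau|)^C\delta^{\kappa'}\quad\text{on }E\cap\{|s|\le\rho\},
\]
for some absolute constants $C,\kappa',\rho>0$. We use this notation only for finitely many linear differential expressions $f$ in $v$, with smooth coefficients depending on $\omega$. We choose $m$ so large that $\norme{e^{\tau s}f}_{C^2}\le C(1+|\tau|)^2$ for all of them. The interpolation inequality $\norme\cdot_{C^1}\le C\norme\cdot_{C^0}^{1/2}\norme\cdot_{C^2}^{1/2}$ then shows that a relation $f\approx0$ on $E$ can be differentiated along $E$. In particular, we can apply polynomials in $G$ to it.

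\emph{Step 1: reduction to first order equations.} Define
\[
\Pi(X)=\frac{\ell(\Dw)-\ell(X)}{\Dw-X}\,v=\sum_{k=0}^5X^k\Pi_k .
\]
The function $\Pi_k$ is a combination of the $\Dw^jv$, $j\le5-k$, with coefficients polynomial in $G$. So the boundary conditions give
\begin{equation}
\label{eq:degree}
\Pi(X)\approx\Pi_0+X\Pi_1\ \text{ on the floor},\qquad \Pi(X)\approx\Pi_0+X\Pi_1+X^2\Pi_2\ \text{ on the wall},
\end{equation}
coefficient by coefficient. If $\mu=\pm(G+a)$ is a root of $\ell$, then $(\Dw-\mu)\Pi(\mu)=\ell(\Dw)v$. Hence the six functions
\[
f_a^\pm=e^{\mp ia\omega}\,\Pi\big(\pm(G+a)\big),\qquad a\in\{-2,0,2\},
\]
satisfy $(\Dw\mp G)f_a^\pm\approx0$ in $\mathcal R$.

\emph{Step 2: a reflection principle.} We claim the following.
\begin{quote}
Fix a sign and let $f=\sum_aP_a(G)f_a^\pm$, where the $P_a$ are polynomials. If $f\approx0$ on the floor or on the wall, then $f\approx0$ in the closed rectangle $\mathcal R$.
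\end{quote}
We treat the sign $+$ and assume that $f\approx0$ on the floor. The other cases are identical, because we only use that $\Pi$ has degree at most two on the opposite side.

Apply Lagrange interpolation at the nodes $-G-2$, $-G$, $-G+2$, whose differences are constants. By \eqref{eq:degree}, on the wall and up to terms $\approx0$, each $\Pi(G+a)$ is a combination of the three functions $\Pi(-G-a')$, with coefficients polynomial in $G$. So there is $\tilde f=\sum_a\tilde P_a(G)f_a^-$ such that $f-\tilde f\approx0$ on the wall. We extend $f$ to $\pi/2\le\omega\le\pi$ by
\[
f(s,\omega)=\tilde f(s,\pi-\omega)+(f-\tilde f)(s,\pi/2).
\]
The extension is Lipschitz, and $(\Dw-G)f\approx0$ for $0\le\omega\le\pi$.

Set $F=e^{\tau s-i(\tau-2)\omega}f$, so that $|F|=e^{\tau s}|f|$ and
\[
(\partial_s-i\partial_\omega)F=e^{\tau s-i(\tau-2)\omega}(\Dw-G)f.
\]
The right-hand side is $O((1+|\tau|)^C\delta^{\kappa'})$ on $(-\rho,\rho)\times(0,\pi)$, and so is its Cauchy transform. Subtracting this transform from $F$, we obtain a holomorphic function of $s-i\omega$. It is $O((1+|\tau|)^C)$ on this rectangle and $O((1+|\tau|)^C\delta^{\kappa'})$ on the side $\omega=0$. The harmonic measure of this side is bounded below on $\{|s|\le\rho/2,\ 0<\omega\le\pi/2\}$. The two constants theorem proves the claim.

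\emph{Step 3: from the floor to the wall and back.} On the floor, \eqref{eq:degree} gives
\begin{equation}
\label{eq:floor}
f_a^\pm\approx\Pi_0\pm(G+a)\Pi_1 .
\end{equation}
Thus $f_2^\pm-2f_0^\pm+f_{-2}^\pm\approx0$ on the floor, and therefore on the wall by Step 2. On the wall, the factor $e^{\mp ia\omega}$ equals $-1$ for $|a|=2$. The last relation becomes
\[
\Pi_0\pm G\Pi_1+(G^2+2)\Pi_2\approx0\quad\text{on the wall, for both signs}.
\]
So $G\Pi_1\approx0$ and $\Pi_0\approx-(G^2+2)\Pi_2$ on the wall. It follows that, on the wall,
\[
f_0^\pm\approx-2\Pi_2,\qquad Gf_2^\pm\approx-G(4G+2)\Pi_2,\qquad\text{hence}\qquad G\big(f_2^\pm-(2G+1)f_0^\pm\big)\approx0 .
\]
By Step 2, the last relation also holds on the floor. There, by \eqref{eq:floor}, it reads
\[
G^2\Pi_0\pm G(G^2-1)\Pi_1\approx0\quad\text{for both signs}.
\]
Both terms are then $\approx0$, and $G^2(G^2-1)f_a^\pm\approx0$ on the floor. A last application of Step 2 gives
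\begin{equation}
\label{eq:allsmall}
G^2(G^2-1)\Pi(\mu)\approx0\quad\text{in }\mathcal R,\ \text{for each of the six roots }\mu .
\end{equation}
We now clear the denominators in Lagrange's identity $1=\sum_\mu\frac{\ell(X)}{(X-\mu)\ell'(\mu)}$ and substitute $X=\Dw$. The differences of the roots are nonzero constants or nonzero multiples of $G-c$, with $c\in\{0,\pm1,\pm2\}$. So \eqref{eq:allsmall} yields a nonzero polynomial $P$, whose zeros lie in $\{0,\pm1,\pm2\}$, such that $P(G)v\approx0$ in $\mathcal R$.

\emph{Step 4: the five remaining homogeneities.} Let $\ell_c$ be obtained from $\ell$ by replacing $G$ with $c\in\{0,\pm1,\pm2\}$. Let $y$ solve $\ell_c(\Dw)y=0$, with a zero of order at least four at $0$ and at least three at $\pi/2$. We check that $y=0$. We may assume that $y$ is real.

\emph{Case $c=0$.} The equation is $\partial^2(\partial^2+4)^2y=0$. Multiplying by $y$ and integrating by parts, we get $y'''+4y'=0$. So $y=0$.

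\emph{Case $c=\pm1$.} The equation is $(\partial^2+9)(\partial^2+1)^2y=0$. We have $\partial^2+1=g^{-1}\partial g^2\partial g^{-1}$ with $g=\cos(\omega-\pi/4)>0$. By Rolle's theorem, $(\partial^2+1)^2y$ has at least three zeros in $[0,\pi/2]$, counted with multiplicity. The zeros of a nonzero solution of $Y''+9Y=0$ are simple and $\pi/3$ apart. So $(\partial^2+1)^2y=0$, and then $y=0$.

\emph{Case $c=\pm2$.} Here $y'$ is a trigonometric polynomial of degree at most two in $2\omega$, with five zeros in a period. So $y'=0$ and $y=0$.

Since the kernel of $\ell_c(\Dw)$ is finite dimensional, we deduce that every smooth $y$ satisfies
\[
\norme y_\infty\le C\Big(\norme{\ell_c(\Dw)y}_\infty+\sum_{j\le3}|y^{(j)}(0)|+\sum_{j\le2}|y^{(j)}(\pi/2)|\Big).
\]
Write $P(G)=(G-c)P_1(G)$ and $v_1=P_1(G)v$. From $(G-c)v_1\approx0$ and $\ell(\Dw)v_1\approx0$, we get $\ell_c(\Dw)v_1\approx0$. The seven boundary values of $v_1$ are also $\approx0$. Applying the last inequality for each $s$, we get $v_1\approx0$ in $\mathcal R$. Removing the factors of $P$ one after the other, we arrive at $v\approx0$.
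\end{proof}

\subsection{Quantitative unique continuation}

\begin{prop}
\label{prop:uc}
There exists $C>0$ such that the following holds for $K\ge C$. Let $\Phi$ be a solution of \eqref{eq:aug} such that
\[
\norme{\Phi(z)}_{L^2(\Omega)}\le1\ \text{ for }|z|<4,\qquad\norme{\partial_n\Xi(z)}_{L^2(\Gamma)}\le e^{-K}\ \text{ for }z\in[-1,1].
\]
Then, with $\Omega_K=\{x\in\Omega\ ;\ \dist(x,\Sigma)\ge1/K\}$,
\[
\norme{\Phi(0)}_{L^2(\Omega_K)}\le\exp\big(-K^{2/3}(\log K)^{-C}\big).
\]
\end{prop}

We first show that $\Xi$ is small at a distance from the heated edge which is a negative power of $K$.

\begin{lem}
\label{lem:edge}
There exists $C_1>0$ such that, under the assumptions of Proposition \ref{prop:uc} and for $K$ large, the function \eqref{eq:defv} satisfies
\[
|v|\le e^{-\tau/2}\quad\text{on }\mathcal Q\cap\{C_1\log K\le s\le5C_1\log K\},\qquad\text{where }\tau=K^{2/3}/\log K .
\]
\end{lem}

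\begin{proof}
Let $m$ and $\kappa$ be given by Proposition \ref{prop:corner}. In this proof, the exponents in the factors $K^C$ do not depend on $C_1$.

\emph{Step 1: derivatives and boundary values.} Let $\mathcal C\subset\mathcal Q\cap\{s\le K\}$ be a cube of side $1/K$. By Proposition \ref{prop:analytic} (ii), the Taylor polynomial of $v$ of degree $\lceil K\rceil$ approximates $v$ in $C^m(\mathcal C)$ up to $e^{2K}K^C(C/K)^K\le e^{-K}$. Markov's inequality for polynomials then gives
\begin{equation}
\label{eq:markov}
\norme v_{C^m(\mathcal C)}\le K^C\big(\norme v_{L^\infty(\mathcal C)}+e^{-K}\big).
\end{equation}
The same argument applies to $\partial_\omega v=\pm e^{-s}\partial_n\Xi$ on cubes of the floor and the wall. For polynomials, one can also replace the $L^\infty$ norm by the $L^2$ norm at the price of a factor $K^C$. So, on both faces and for $s\le K$, the function $\partial_\omega v$ and its tangential derivatives of order at most two are bounded by $K^Ce^{-K}$.

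The second line of \eqref{eq:aug} reads
\[
\partial_\omega^2v=-\partial_s^2v-e^{-2s}\big(\partial_2^2v+\alpha^{-1}\partial_z^2v+\alpha^{-1}\Psi_3\big).
\]
Hence $v=\partial_\omega^2v=0$ on both faces. On the floor, we also have $\partial_3\Psi_3=-\partial_1\Psi_1-\partial_2\Psi_2=0$. Differentiating the last identity in $\omega$, we express $\partial_\omega^3v$ on the floor through tangential derivatives of $\partial_\omega v$. Thus, for $s\le K$,
\begin{equation}
\label{eq:seven}
|\partial_\omega^jv|\le K^Ce^{-K}\quad\text{for }j\le3\text{ on the floor, and for }j\le2\text{ on the wall}.
\end{equation}

\emph{Step 2: choice of a scale.} Assume that $|v|>e^{-\tau/2}$ at a point where $s=s_0\in[C_1\log K,5C_1\log K]$. Set
\[
w(s)=\tau(s-s_0)-\frac\kappa3|s-s_0|^3,\qquad L=\sqrt{6\tau/\kappa},\qquad I=[s_0-2,s_0+L+1].
\]
For $s\in I$, we have $s\le K^{1/3}$ and $|v|\le Ce^{2K^{1/3}}$. On the two unit intervals at the ends of $I$, we have $w\le-\tau$, hence $e^w|v|<e^{-\tau/2}$. So the maximum of $e^w|v|$ over $\mathcal Q\cap\{s\in I\}$ is attained at a point $(z_*,x_{2,*},s_*,\omega_*)$ with $[s_*-1,s_*+1]\subset I$.

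Let $v_*$ be the value of $|v|$ at this point, and let $\tau_*=w'(s_*)$. Since $\tau L=o(K)$,
\begin{equation}
\label{eq:lower}
v_*\ge e^{-\tau/2-\tau L}\ge e^{-K/2},\qquad|\tau_*|\le C\tau .
\end{equation}
On $[s_*-1,s_*+1]$, we have $|w''|\le2\kappa s_*$. By maximality and Taylor's formula,
\[
e^{\tau_*(s-s_*)}|v|\le e^{\kappa s_*}v_*\quad\text{on }\mathcal Q_*:=\mathcal Q\cap\{|s-s_*|\le1\}.
\]
The weight $e^{\tau_*s}$ varies by a bounded factor on a cube of side $1/K$. So \eqref{eq:markov} and \eqref{eq:lower} give
\[
e^{\tau_*(s-s_*)}|\partial^\gamma v|\le M_*:=K^Ce^{\kappa s_*}v_*\quad\text{on }\mathcal Q_*,\quad|\gamma|\le m .
\]

\emph{Step 3: contradiction.} Apart from $\alpha(\partial_1^2+\partial_3^2)^3\Xi$, each term of \eqref{eq:six} contains at most four derivatives in $(x_1,x_3)$. We multiply \eqref{eq:six} by $r^6$ and use \eqref{eq:polar}. Each of these terms keeps a factor $r^2$, so that
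\[
e^{\tau_*(s-s_*)}|\ell(\Dw)v|\le Ce^{-2s_*}M_*\quad\text{on }\mathcal Q_* .
\]
By \eqref{eq:seven} and \eqref{eq:lower}, the seven boundary values satisfy the same bound. We apply Proposition \ref{prop:corner} to $(s,\omega)\mapsto v(z_*,x_{2,*},s_*+s,\omega)/M_*$, with parameter $\tau_*$ and $\delta=Ce^{-2s_*}$. We obtain
\[
v_*\le K^Ce^{-2\kappa s_*}M_*\le K^{C_2}e^{-\kappa s_*}v_*,
\]
with $C_2$ independent of $C_1$. Since $s_*\ge C_1\log K-1$, this is absurd for $C_1=(C_2+1)/\kappa$ and $K$ large.
\end{proof}

To propagate this smallness, we use a classical property of analytic functions, see for instance \cite{Ves99}. Let $\mathcal O$ be a ball contained in a compact convex set $\mathcal K\subset\R^d$, and let $C_0>0$. There exist $C>0$ and $\kappa_0\in(0,1)$ such that
\begin{equation}
\label{eq:propagation}
|\partial^\gamma f|\le M_0C_0^{|\gamma|}|\gamma|!\ \text{ on }\mathcal K\text{ for all }\gamma\quad\Longrightarrow\quad\sup_{\mathcal K}|f|\le CM_0^{1-\kappa_0}\norme f_{L^2(\mathcal O)}^{\kappa_0}.
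\end{equation}
By taking scalar products, this extends to functions with values in a Hilbert space.

\begin{proof}[Proof of Proposition \ref{prop:uc}]
We call a quantity \emph{negligible} if it is at most $\exp(-K^{2/3}(\log K)^{-C})$ for $K\ge C$, with $C$ independent of $\Phi$ and $K$. This property survives multiplication by $K^C$ and raising to a power $(\log K)^{-C}$.

\emph{Step 1: two propagation rules.}

(a) Let $f$ be a fixed linear combination of derivatives of the components of $\Phi$. Assume that $f$ is negligible in $L^2$ of a fixed ball of $(-1,1)\times\Omega$. Then $f$ and each of its derivatives are uniformly negligible on $[-1,1]\times\mathcal K$, for every fixed compact set $\mathcal K\subset\overline\Omega\setminus\Sigma$. We then say that $f$ is negligible \emph{away from the edges}. This follows from Proposition \ref{prop:analytic} (i), from \eqref{eq:propagation} along a finite chain of balls and half-balls, and from interpolation for the derivatives.

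(b) Let $x_0$, $\rho_0$ be as in Proposition \ref{prop:analytic} (iii), and let $z\in[-1,1]$. Let $U\subset\Omega\cap B(x_0,\rho_0)$ be measurable, possibly depending on $K$, and set $U_\lambda=x_0+e^{-\lambda}(U-x_0)$. Fix $C'>0$. Assume that a component of $\Phi(z)$ is negligible in $L^2(U_\lambda)$, uniformly for $\lambda\in[L_0,2L_0]$, where $L_0\in[1,C'\log K]$ is a power of two. Then the same holds uniformly for $\lambda\in[1,C'\log K]$, with constants independent of $x_0$ and $U$.

To see this, let $f(\lambda)\in L^2(U)$ be this component of $x\mapsto\Phi(z,x_0+e^{-\lambda}(x-x_0))$. By Proposition \ref{prop:analytic} (iii) and the inequality $(L+n)^n\le e^{L+n}n!$, we have
\[
\norme{f^{(n)}(\lambda)}_{L^2(U)}\le e^{7L}(C/L)^nn!\quad\text{for }\lambda\in[L,4L],\ L\ge1 .
\]
After rescaling, \eqref{eq:propagation} passes from $[L,2L]$ to $[2L,4L]$, and conversely. Each passage involves a fixed exponent and a factor $K^C$. Only $O(\log\log K)$ passages are needed, which proves (b).

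\emph{Step 2: the temperature.} Take $x_0=0$, $\rho_0=1$, and for $U$ a fixed ball whose closure lies in $\Omega\cap B(0,1)$. Let $L_0$ be a power of two in $[C_1\log K,2C_1\log K]$. By Lemma \ref{lem:edge} and rule (b), $\Xi(z)$ is negligible in $L^2(U_1)$, uniformly for $z\in[-1,1]$. By rule (a), $\Xi$ is negligible away from the edges. By \eqref{eq:aug}, so is $\Psi_3$.

\emph{Step 3: the horizontal velocity.} The function $W=\partial_3\Psi_1-\partial_1\Psi_3$ satisfies
\[
(\partial_z^2+\Delta)W=-\beta\partial_1\Xi .
\]
On the wall, $\Psi_1=0$, and $\partial_1\Psi_1=0$ by incompressibility. So the Cauchy data of $W$ on the wall are $W=-\partial_1\Psi_3$ and $\partial_1W=-\partial_1^2\Psi_3$. The source and the Cauchy data are therefore negligible in a fixed four dimensional half-ball centred on the wall, where $W$ is bounded in $C^1$. The interior H\"older stability of the Cauchy problem for the Laplacian, see \cite{ARRV09}, shows that $W$ is negligible in a smaller interior ball.

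By rule (a), $W$ is negligible away from the edges, hence so is $\partial_3\Psi_1$. Integrating upwards from the floor and using (a), we get the same for $\Psi_1$. Then $\partial_2\Psi_2=-\partial_1\Psi_1-\partial_3\Psi_3$ is negligible away from the edges. As $\Omega$ is bounded, one of its faces is not parallel to $e_2$. Integrating from this face and using (a) again, we conclude that $\Phi$ is negligible away from the edges.

\emph{Step 4: approaching the edges and the vertices.} Fix $\delta>0$. There is $\rho_0\le1$ such that $\Omega$ is a wedge in $B(x_0,2\rho_0)$ for all $x_0\in\Sigma$ with $\dist(x_0,\mathcal V)\ge\delta/2$. For such a point, let
\[
U=\{x\in\Omega\cap B(x_0,\rho_0)\ ;\ \dist(x,\Sigma)>\rho_0/10\}.
\]
By Step 3, rule (b) applies to $\Phi(0)$ with $L_0=1$. Let $x_0$ run through a $K^{-3}$-net of these points, and $\lambda$ through the integers in $[1,3\log K]$. We obtain at most $K^C$ sets $U_\lambda$. Together with a fixed compact subset of $\overline\Omega\setminus\Sigma$, they cover
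\[
\{x\in\Omega\ ;\ \dist(x,\mathcal V)\ge\delta,\ \dist(x,\Sigma)\ge K^{-2}\}.
\]
So $\Phi(0)$ is negligible in $L^2$ of this set, for each fixed $\delta$.

Finally, let $x_0\in\mathcal V$, and let $\rho_0\le1$ be such that $\Omega$ is a cone in $B(x_0,2\rho_0)$. Take $U=\{x\in\Omega_K\ ;\ \rho_0/3<|x-x_0|<\rho_0\}$. By what precedes, rule (b) applies with $L_0=1$. The sets $U_\lambda$, for the integers $1\le\lambda\le\log K$, cover $\Omega_K\cap B(x_0,\rho_0/3)$. Hence $\Phi(0)$ is negligible in $L^2(\Omega_K)$.
\end{proof}

\subsection{Observability inequality: proof of Theorem \ref{th:linear}}

Let $\varphi(t)=(\psi,\xi)(t)=e^{tA^*}\varphi_0$ with $\varphi_0\in D(A^*)\setminus\{0\}$. Norms without index are taken in $\X$. Holomorphic semigroups are injective, so we can consider the Dirichlet quotient of \cite{BT73},
\[
\mathcal N(t)=-\frac{\langle A_0\varphi(t),\varphi(t)\rangle}{\norme{\varphi(t)}^2}.
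\]
With $b=\norme{A_1}$ and $\chi=(A_0+\mathcal N)\varphi$, a direct computation gives
\begin{equation}
\label{eq:quotient}
\Big|\frac d{dt}\log\norme\varphi+\mathcal N\Big|\le b,\qquad\mathcal N'=\frac{-2\norme\chi^2-2\operatorname{Re}\langle\chi,A_1^*\varphi\rangle}{\norme\varphi^2}\le\frac{b^2}2 .
\end{equation}

\begin{prop}
\label{prop:low}
Let $\sigma\in(3/4,1)$. There exists $\Lambda_*\ge1$ such that, if $\Lambda\ge\Lambda_*$ and $\mathcal N(0)\le\Lambda$, then
\[
\norme{\varphi_0}\le e^{\Lambda^\sigma}\norme{\partial_n\xi}_{L^2((0,2\Lambda^{-1/2})\times\Gamma)} .
\]
\end{prop}

\begin{proof}
Assume that $\norme{\varphi_0}=1$ and that the observation is smaller than $e^{-\Lambda^\sigma}$. Let $t_*=\Lambda^{-1/2}$. In the complex disc $|t-t_*|\le t_*/2$, we have $\norme{\varphi(t)}_{D(A^*)}\le C/t_*$. By \eqref{eq:propagation} and the two constants theorem, after rescaling time,
\[
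\norme{\partial_n\xi(t)}_{L^2(\Gamma)}\le C\Lambda e^{-c\Lambda^\sigma}\quad\text{for }|t-t_*|\le t_*/4 .
\]
We set $K=c\Lambda^\sigma$ and
\[
\Phi(z)=\sum_{k\ge0}\frac{(-1)^kz^{2k}}{(2k)!}\varphi^{(k)}(t_*).
\]
By Cauchy's inequalities and $k!/(2k)!\le1/k!$, this is an entire function with values in $D(A^*)$. It solves \eqref{eq:aug}, and for $|z|\le4$,
\[
\norme{\Phi(z)}\le e^{C\sqrt\Lambda},\qquad\norme{\partial_n\Xi(z)}_{L^2(\Gamma)}\le e^{C\sqrt\Lambda}e^{-K}.
\]
Since $2\sigma/3>1/2$, Proposition \ref{prop:uc} gives, for $\Lambda$ large,
\[
\norme{\varphi(t_*)}_{L^2(\Omega_K)}\le\exp\big(C\sqrt\Lambda-K^{2/3}(\log K)^{-C}\big)\le e^{-3\sqrt\Lambda}.
\]
On the other hand, \eqref{eq:quotient} gives $\mathcal N(t_*)\le2\Lambda$ and $\norme{\varphi(t_*)}\ge e^{-2\sqrt\Lambda}$. By Hardy's inequality,
\[
\norme{\varphi(t_*)}_{L^2(\Omega\setminus\Omega_K)}\le\frac CK\norme{\nabla\varphi(t_*)}_{L^2(\Omega)}\le\frac{C\sqrt\Lambda}K\norme{\varphi(t_*)}\le\frac12\norme{\varphi(t_*)}.
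\]
Hence $e^{-2\sqrt\Lambda}\le2e^{-3\sqrt\Lambda}$, which is false for $\Lambda$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:linear}]
Choose $\sigma\in(3/4,1)$ with $\sigma/(1-\sigma)=3+\varepsilon$. Set $O=\norme{\partial_n\xi}_{L^2((0,T)\times\Gamma)}$ and $\Lambda_T=(C_3/T)^{1/(1-\sigma)}$, where $C_3$ is large and in particular $\Lambda_T\ge\Lambda_*$. We construct times $t_j$, starting from $t_0=0$. Given $t_j$, let
\[
\Lambda_j=\mathcal N(t_j),\qquad t_j'=t_j+2\Lambda_j^{\sigma-1}.
\]

\emph{Case 1: $\Lambda_j\le\Lambda_T$.} We stop. Proposition \ref{prop:low}, applied at time $t_j$, gives $\norme{\varphi(t_j)}\le e^{\Lambda_T^\sigma}O$.

\emph{Case 2: $\Lambda_j>\Lambda_T$ and $\mathcal N\ge\Lambda_j/2$ on $[t_j,t_j']$.} We stop. By \eqref{eq:quotient} and Proposition \ref{prop:low},
\[
\norme{\varphi(t_j')}\le Ce^{-\Lambda_j^\sigma}\norme{\varphi(t_j)}\le CO .
\]

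\emph{Case 3: otherwise.} We choose $t_{j+1}\in[t_j,t_j']$ such that $\Lambda_{j+1}<\Lambda_j/2$, and we continue.

The construction stops after finitely many steps. The $\Lambda_j$ decrease geometrically, and $\Lambda^{-1/2}\le\Lambda^{\sigma-1}$ for $\Lambda\ge1$. So all the time intervals used, including those of observation, lie in $[0,C\Lambda_T^{\sigma-1}]$. This interval is contained in $[0,T]$ if $C_3$ is large enough. Since the semigroup is bounded on $[0,1]$, we obtain in both final cases
\begin{equation}
\label{eq:obs}
\norme{\varphi(T)}\le e^{C/T^{3+\varepsilon}}\norme{\partial_n\xi}_{L^2((0,T)\times\Gamma)}.
\end{equation}
By \eqref{eq:duality}, \eqref{eq:obs} and the Riesz representation theorem, there is a null control with the announced cost.

For $T>1$, we extend this control by zero. By linearity, in any time $T$, any initial state can then be driven to any element of the range of $e^{TA}$. This range is dense in $\X$ because $e^{TA^*}$ is injective. This gives the approximate controllability.
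\end{proof}

\subsection{Time iteration: proof of Theorem \ref{th:nonlinear}}

We use the iteration on shrinking time intervals of \cite{LTT13}, in the form used in \cite{HS26}. Let $\mathbf Y=\mathbf V\times L^2(\Omega)$. In a three dimensional Lipschitz domain, the domain of the Stokes operator is contained in $W^{1,3}(\Omega)^3$, see \cite{BS95}. Add source terms $f$ and $\dive g$ to the velocity and temperature equations of \eqref{eq:linear}, with $f,g\in L^2((0,T)\times\Omega)^3$. Section \ref{sec:framework} and the energy estimates give, uniformly for $T\le1$,
\[
\norme y_{\mathcal E_T}\le C\big(\norme{y_0}_{\mathbf Y}+\norme h_{L^2}+\norme f_{L^2}+\norme g_{L^2}\big).
\]
When $h=0$, the same bound holds in $C([0,T];\mathbf Y)$. Moreover, since $\mathbf V\subset L^6(\Omega)^3$,
\[
\norme{(u\cdot\nabla)\tilde u}_{L^2((0,T)\times\Omega)}+\norme{\tilde\theta u}_{L^2((0,T)\times\Omega)}\le C\norme{(u,\theta)}_{\mathcal E_T}\norme{(\tilde u,\tilde\theta)}_{\mathcal E_T}.
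\]
By the contraction principle, there is $c_0\in(0,1/2]$ with the following property. If $\eta=\norme{y_0}_{\mathbf Y}+\norme h_{L^2}\le c_0$, then \eqref{eq:boussinesq} has a solution $y$ with $\norme y_{\mathcal E_T}\le C\eta$. It differs from the solution of \eqref{eq:linear} by at most $C\eta^2$ in $C([0,T];\mathbf Y)$.

Split $[0,T)$ into consecutive intervals of lengths $T_n=(1-2^{-1/8})2^{-n/8}T$, $n\ge0$. Let $a_n$ be the $\mathbf Y$-norm of the state at the beginning of the $n$-th interval. On this interval, we apply to \eqref{eq:boussinesq} the control $h_n$ given for this state by Theorem \ref{th:linear}, with $\varepsilon=1$. With $S=C/T^4$ and $C$ large, we have
\[
\eta_n:=a_n+\norme{h_n}_{L^2}\le e^{S2^{n/2}}a_n,\qquad\text{and}\qquad a_{n+1}\le e^{S2^{n/2}}a_n^2\quad\text{if }\eta_n\le c_0 .
\]
Set $b_n=e^{2S2^{n/2}}a_n$. Then $\eta_n\le b_n$, and $b_{n+1}\le b_n^2$ because $2\sqrt2+1\le4$. If $b_0\le c_0$, the construction continues for all $n$, and $\sum_n\eta_n\le2b_0$. The concatenated control has norm at most $2e^{2S}a_0$. The concatenated solution belongs to $\mathcal E_T$ and tends to zero as $t\to T$. This proves Theorem \ref{th:nonlinear}.\qed

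\section{Perspectives and related references}

\subsection{Controllability of the Boussinesq system with few controls}

Local exact controllability was first proved with controls acting on both the velocity and the temperature \cite{FI98,Gue06}. The number of internal controls was reduced in \cite{FCGIP06,Car12}, and Hern\'andez-Santamar\'ia \cite{HS26} recently obtained the cost $e^{C/T}$. In dimension three, these results act on the temperature and on at least one component of the velocity. Global approximate controllability by an internal temperature control is proved in \cite{NR24,Ris24} for a two dimensional torus and channel. The recent boundary stabilization of the Rayleigh--B\'enard layer in \cite{KL26} uses three wall inputs. To our knowledge, the null-controllability of the three dimensional linearized system by the wall temperature alone had not been established in any domain.

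For the three dimensional Navier--Stokes equations, one scalar control is enough. This was shown by Coron and Lissy \cite{CL14} for an internal force and small data; see \cite{HLZZ26} and its references for global results and boundary velocities. In these works, the missing directions are generated by the nonlinear term. Theorem \ref{th:nonlinear} rests instead on the linearized system, which is why its cost is proportional to the initial data.

For coupled parabolic equations with distinct diffusion coefficients and one boundary control, a positive minimal time may appear, even in dimension one \cite{AKBGT14}. Theorem \ref{th:linear} shows that there is no such time under \eqref{eq:geometry}.

\subsection{Corners and unique continuation}

The reduction to a scalar equation of order six is taken from \cite{LB19}. The idea that a corner restores a uniqueness property which fails in a ball is known in other settings. Osses and Puel \cite{OP99} used a right angle to prove the approximate controllability of a two dimensional fluid-structure model. In scattering theory, see \cite{BPS14,EH15}. Step 2 of the proof of Proposition \ref{prop:corner} is an approximate form of the reflection principle for polyharmonic functions, see \cite{Duf55} for the biharmonic case.

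Proposition \ref{prop:analytic} follows the nested sets method of Morrey and Nirenberg, developed for polyhedra in \cite{CDN12}. Observability is derived from analytic propagation of smallness in \cite{AEWZ14}. For the Stokes operator in smooth domains with an internal observation, the counterpart of Proposition \ref{prop:low} is the spectral inequality of Chaves-Silva and Lebeau \cite{CSL16}.

\subsection{Open questions}

Our proof needs the heater to lie on both sides of the edge. Without the condition on $\partial_\omega v$ on the wall, Proposition \ref{prop:corner} is false, as the triharmonic function $x_1x_3^4$ shows. We do not know whether Theorem \ref{th:linear} holds when $\Gamma$ is contained in a single face. The exponent $3+\varepsilon$ in the cost comes from the exponent $2/3$ in Lemma \ref{lem:edge}, and we do not know whether it can be lowered to $1$. Finally, the linearization around a fluid in motion, such as the Poiseuille flow proposed in \cite{LB19}, is not covered here, since the elimination leading to \eqref{eq:six} uses that the fluid is at rest.

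\end{document}
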